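# The gap in the submodular relaxation of two cumulative constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex hull of a cumulative constraint on identical tasks with a common time window is a generalized polymatroid. For two such constraints, each satisfiable by itself, Magos and Mourtos obtained an integral relaxation by intersecting the two hulls. We ask how far this relaxation is from the hull of the conjunction. We prove that each of its points is a convex combination of schedules for machines that run twice as fast, and that no smaller factor suffices in general. We determine all processing times, capacities and horizons for which the relaxation is exact for every choice of the two task sets. We also show that the gap has no compact remedy. If one constraint is alldifferent, and the processing time and capacity of the other are part of the input, linear optimization is strongly NP-hard. The hull on $n$ tasks can then have extension complexity $2^{\Omega(\sqrt n/\log n)}$. In contrast, any feasible system of such constraints on a single set of tasks again has a generalized polymatroid as its hull.

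**Keywords** Cumulative · Alldifferent · G-polymatroid · Integrality gap · Extension complexity

**Mathematics Subject Classification 2010** 90C10 · 90C57 · 90B35

## 1 Introduction

A standard way to linearize a constraint program is to relax each global constraint separately and collect the resulting inequalities. Even if each constraint is replaced by its convex hull, information about their interaction may be lost. It is natural to ask how much.

For two alldifferent constraints on a common domain nothing is lost [1]. The same is true of larger alldifferent systems with the inclusion property [3, 12]. For the cumulative constraint, Hooker and Yan [9] gave valid inequalities. Magos and Mourtos [11] proved that, for identical tasks with a common window, the hull is a generalized polymatroid. They deduced that the inequalities of two overlapping cumulative constraints define an integral polytope. An integral vertex need not be a schedule, however, and [11] does not compare this polytope with the hull of the conjunction.

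This paper makes that comparison, in the same setting of identical tasks and a common window. We first find the hull of any number of constraints on one set of tasks (Theorem 4). For two constraints with arbitrary task sets, we determine the parameters that guarantee exactness (Theorem 5). Equal processing times and equal capacities are not enough. We then show that the loss never exceeds a factor of two in machine speed, and that this factor is sharp (Theorem 7, Proposition 8). For $m$ constraints whose task sets meet pairwise in the same set, the sharp factor is $m$. Finally, we show that every stable set polytope is a projection of a face of the hull of one alldifferent and one cumulative constraint (Theorem 10).

Related results rely on data that vary from task to task. Two overlapping alldifferent constraints are NP-hard when the variables have individual domains [10]. Cai, Lee and Li [2] proved strong NP-hardness and gave a 2-approximation for total completion time on two dedicated processors of capacity one, with individual processing times. Extension complexity bounds for makespan scheduling appear in [13]. In our systems, tasks differ only in the constraints to which they belong. Our hardness proof borrows an observation used by Heeger and Molter [8] for equal-length jobs with individual windows: along one machine, start times modulo the job length can only drift forward until they wrap around.

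## 2 Background

### 2.1 Schedules and polytopes

For $i=0,\dots,m-1$, constraint $i$ has a *scope* $N_i$ of $n_i\ge1$ tasks, a processing time $p_i>0$ and an integer capacity $\delta_i\ge1$. It requires that no real number lie in more than $\delta_i$ of the intervals $[s_j,s_j+p_i)$, $j\in N_i$. Let $N=\bigcup_iN_i$. After a shift of time, all start times range over $[0,R]$. A *schedule* is a vector $s\in[0,R]^N$ satisfying all the constraints. A task is *private* if it lies in only one scope, and *shared* otherwise. We write $s(K)=\sum_{j\in K}s_j$.

**Remark 1** Let $\sigma_0\le\dots\le\sigma_{n_i-1}$ be the start times of $N_i$. A set of these intervals has a common point exactly when its extreme start times differ by less than $p_i$. Hence constraint $i$ holds if and only if

$$\sigma_{t+\delta_i}\ge\sigma_t+p_i\qquad(0\le t<n_i-\delta_i).\tag{1}$$

Tasks whose positions in the sorted list are congruent modulo $\delta_i$ form a *lane*. Start times in a lane are at least $p_i$ apart. Conversely, any partition of $N_i$ into at most $\delta_i$ sets with this spacing shows that the constraint holds.

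Let $P$ be the convex hull of the schedules. By (1), the schedules form a finite union of polytopes defined by difference constraints. Thus $P$ is a polytope, and it is integral if $R$ and the $p_i$ are integers. In that case it makes no difference to $P$ whether start times are real or integer. With integer start times, $p_i=\delta_i=1$ gives the alldifferent constraint.

Let $P_i\subseteq\mathbb R^{N_i}$ be the hull for constraint $i$ alone. **We assume throughout that every $P_i$ is nonempty.** The relaxation under study is

$$Q=\{s\in\mathbb R^N: s|_{N_i}\in P_i\text{ for all }i\}\supseteq P.$$

For $m=2$ and integer data, $Q$ is integral [11, Theorems 8, 13 and 22].

### 2.2 Submodularity and extended formulations

**Definition 2** ([6]) Let $f$ be supermodular and $g$ submodular on $2^N$, with $f(\emptyset)=g(\emptyset)=0$. Suppose that
$$g(A)-g(A\setminus B)\ge f(B)-f(B\setminus A)\qquad(A,B\subseteq N).$$
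Then $\{s: f(K)\le s(K)\le g(K),\ K\subseteq N\}$ is called a *generalized polymatroid*.

The *extension complexity* of a polytope is the least number of facets of a polytope that maps affinely onto it. It does not increase on passing to a face or an affine image. We use the following theorem of Göös, Jain and Watson [7, Theorem 1 and Section 4.4]: there is an infinite family of bounded-degree graphs whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$, where $\nu$ is the number of vertices.

## 3 Cumulative constraints on a common set of tasks

In this section $N_i=N$ for all $i$, and $n=|N|$. Define

$$h(t)=\max\Big\{\sum_i a_ip_i:\ \sum_i a_i\delta_i\le t,\ a\in\mathbb Z_+^m\Big\},\qquad H(k)=\sum_{t=0}^{k-1}h(t).$$

The knapsack function $h$ is nondecreasing and superadditive, with $h(0)=0$ and $h(\delta_i)\ge p_i$. Chaining the inequalities (1) shows that a sorted vector satisfies all the constraints if and only if

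$$\sigma_b-\sigma_a\ge h(b-a)\qquad(0\le a<b<n).\tag{2}$$

Every schedule therefore has $h(t)\le\sigma_t\le R-h(n-1-t)$, and so satisfies

$$H(|K|)\le s(K)\le R|K|-H(|K|)\qquad(K\subseteq N).\tag{3}$$

List the tasks as $j_0,\dots,j_{n-1}$, and call the first $k$ of them *left* and the others *right*. The associated *greedy schedule* is

$$v_{j_t}=h(t)\quad(t<k),\qquad v_{j_t}=R-h(n-1-t)\quad(t\ge k).$$

It is greedy *for* $w\in\mathbb R^N$ if the list has nonincreasing weights and the left tasks are those with $w_j\ge0$. The next lemma adapts Edmonds' greedy argument [4].

**Lemma 3** Suppose $h(n-1)\le R$. A greedy schedule is a schedule, is nondecreasing along its list, and is a vertex of (3). If it is greedy for $w$, it minimizes $ws$ over (3).

*Proof* We check (2) in the order of the list. For two left tasks or two right tasks, it is superadditivity. For $a<k\le b$, it follows from
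$$h(a)+h(b-a)+h(n-1-b)\le h(n-1)\le R.$$

The lower bounds in (3) are tight for all prefixes consisting of left tasks. The upper bounds are tight for all suffixes consisting of right tasks. These $n$ equations determine $v$, so $v$ is a vertex. If $v$ is greedy for $w$, then $w$ is a nonnegative combination of the incidence vectors of these prefixes, minus a nonnegative combination of those of the suffixes. Hence $v$ is optimal. □

**Theorem 4** *Suppose all scopes equal $N$. A schedule exists if and only if $h(n-1)\le R$. In that case $P$ is described by (3) and is a generalized polymatroid.*

*Proof* The first claim follows from (2) and Lemma 3. The system (3) is valid, and every linear function attains its minimum over (3) at a schedule. So (3) describes $P$.

Let $f$ and $g$ be the lower and upper bounds in (3). Since $h$ is nondecreasing, $f$ is supermodular and $g$ is submodular. For $A,B\subseteq N$, put $a=|A\setminus B|$, $b=|B\setminus A|$ and $c=|A\cap B|$. Then
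$$g(A)-g(A\setminus B)-f(B)+f(B\setminus A)=\sum_{t=0}^{c-1}\big(R-h(a+t)-h(b+c-1-t)\big).$$
Each term is at least $R-h(|A\cup B|-1)\ge0$. □

For $m=1$ this recovers Theorems 8 and 13 of [11]. Below, $h_i(t)=p_i\lfloor t/\delta_i\rfloor$ and $H_i$ denote the functions of constraint $i$ alone.

*Example 1* Take three tasks, $R=3$, $(p_0,\delta_0)=(1,1)$ and $(p_1,\delta_1)=(3,2)$. The point $(1,1,1)$ lies in $Q$, since it is the average of the permutations of $(0,1,2)$ and also of those of $(0,0,3)$. But $h$ takes the values $0,1,3$, so every schedule has $s(N)\ge4$. Thus $P$ is a generalized polymatroid that is smaller than $P_0\cap P_1$.

## 4 The relaxation of two cumulative constraints

### 4.1 Exactness

Let $m=2$. If $R<p_i$, then $P_i\ne\emptyset$ forces $n_i\le\delta_i$. Constraint $i$ is then vacuous and $P=Q$. The following theorem covers all other parameters.

**Theorem 5** *Fix $p_0,p_1,\delta_0,\delta_1$ and $R\ge\max\{p_0,p_1\}$. Then $P=Q$ for all scopes with $P_0,P_1\neq\emptyset$ if and only if $p_0=p_1$ and one of the following holds:*

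*(i) $R=p_0$;*

*(ii) $\delta_0=\delta_1$ and $R/p_0$ is an integer.*

*Proof* (Sufficiency) Scale time so that $p_0=p_1=1$.

Under (i), every vertex of $Q$ is a 0/1 vector, and $H_i(n_i)=\max\{0,n_i-\delta_i\}$. By (3) with $K=N_i$, the vertex has at most $\delta_i$ zeros and at most $\delta_i$ ones in $N_i$. It is therefore a schedule.

Under (ii), put $\delta=\delta_0$ and $\ell=(R+1)\delta$, so that $n_i\le\ell$. Add private tasks until both scopes have size $\ell$. Every integer schedule of a single constraint extends to the added tasks. Hence the old $Q$ is a projection of the new $Q$, while the new $P$ projects into the old $P$. We may thus assume $n_0=n_1=\ell$. For either constraint, a greedy schedule now starts the task in position $t$ at time $\lfloor t/\delta\rfloor$, whether that task is left or right.

Fix $w$. We split the weights of the shared tasks between the constraints, as is done in weighted matroid intersection [5]. List the private tasks of the two scopes as $a_1,\dots,a_q$ and $b_1,\dots,b_q$, each by nonincreasing weight. The points $(w_{a_t},w_{b_t})$ form a chain in the coordinatewise order. Join consecutive points by segments, and attach rays in the directions $(1,1)$ and $(-1,-1)$ at the top and bottom. If $q=0$, take the diagonal instead.

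On the resulting curve, the sum of the coordinates is an order-preserving bijection onto $\mathbb R$. For a shared task $z$, let $(w^0_z,w^1_z)$ be the point of the curve with sum $w_z$. For a private task $j\in N_i$, let $w^i_j=w_j$.

Regard each pair $\{a_t,b_t\}$ and each shared task as one object. List these $\ell$ objects by nonincreasing total weight, and start the object in position $t$ at time $\lfloor t/\delta\rfloor$. The resulting schedule $s$ is greedy for $w^i$ on $N_i$, for both $i$. By Lemma 3, $ws\le wx$ for all $x\in Q$. As $w$ was arbitrary, $P=Q$.

(Necessity) A vertex of $Q$ that lies in $P$ is a vertex of $P$, and hence a schedule. In each remaining case we exhibit a vertex of $Q$ that is not a schedule.

**Case 5.1** $p_0\ne p_1$, or $p_0=p_1$ and $R/p_0$ is not an integer.

We first choose $N_0$, a task $z\in N_0$ and a vertex $u$ of $P_0$ with $0<u_z<p_1$.

- If the processing times differ, assume $p_0<p_1$. Take $n_0=\delta_0+1$ and a greedy schedule with all tasks left and $z$ last. Then $u_z=p_0$.
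- Otherwise let $L=\lfloor R/p_0\rfloor$. Take $n_0=L\delta_0+1$ and a greedy schedule with all tasks right and $z$ first. Then $u_z=R-Lp_0$.

Let $N_1$ consist of $z$, a new task $b$, and a set $B$ of $\delta_1-1$ further new tasks. Extend $u$ to $x$ by setting $x_b=p_1-u_z$ and $x_j=0$ on $B$. On $N_1$, the vector $x$ is a convex combination of the two schedules that vanish on $B$ and have $(s_z,s_b)=(p_1,0)$ or $(0,p_1)$. Thus $x\in Q$.

The point $x$ is determined by the tight inequalities defining $u$, together with $s_j\ge0$ for $j\in B$ and $s(N_1)\ge p_1$. So it is a vertex. However, all $\delta_1+1$ tasks of $N_1$ start in $[0,p_1)$, which violates (1).

**Case 5.2** After scaling, $p_0=p_1=1$, $R\ge2$ is an integer, and $\delta_0\neq\delta_1$.

Assume $\delta_0<\delta_1$. Take $n_0=\delta_0+1$, and let $N_1$ consist of $N_0$ and $\delta_1$ private tasks. Let $x$ be $1$ on $N_0$ and $0$ elsewhere. This is a greedy schedule of constraint 1, hence a vertex of $P_1$. On $N_0$, it is the midpoint of the two schedules obtained by moving one fixed task to time $0$ or to time $2$. So $x$ is a vertex of $Q$, and it violates constraint 0. □

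### 4.2 The size of the gap

Call the scopes a *sunflower* if all their pairwise intersections are the same set $Z$. Any two scopes form a sunflower. Let $P^{(c)}$ be the hull of the schedules when every $p_i$ is replaced by $p_i/c$, with $R$ unchanged.

The idea is to start each shared task at the sum of its greedy start times. The following lemma fits the private tasks around the shared ones.

**Lemma 6** Let $p>0$ and $0\le D_0\le\dots\le D_{\ell-1}$. Suppose that some of the tasks $0,\dots,\ell-1$ are pinned, a pinned task $t$ having start time $s_t=tp+D_t$. The other tasks can be given start times
$$0\le s_t\le\min\{2tp,\ tp+D_t\}$$
so that any two of the $\ell$ start times are at least $p$ apart.

*Proof* Treat the tasks in order. Start an unpinned task $t$ at the earliest nonnegative time that is at distance at least $p$ from $s_0,\dots,s_{t-1}$. By induction, each of these earlier start times is at most $tp+D_t-p$. The time $tp+D_t$ is therefore admissible, whether or not $t$ is pinned. Moreover, the earlier tasks exclude $t$ open intervals of length $2p$, and these cannot cover $[0,2tp]$. □

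**Theorem 7** *If the scopes of $m\ge2$ constraints form a sunflower, then $P\subseteq Q\subseteq P^{(m)}$. In particular, $Q\subseteq P^{(2)}$ for any two constraints.*

*Proof* Fix $w\in\mathbb R^N$. Put $\bar w_j=w_j/m$ for $j\in Z$ and $\bar w_j=w_j$ otherwise. List $N$ by nonincreasing $\bar w$. Let $v^i$ be the greedy schedule for $\bar w$ of constraint $i$ alone, using the induced list of $N_i$. By Lemma 3,

$$\sum_i\sum_{j\in N_i}\bar w_jv^i_j\ \le\ \sum_i\sum_{j\in N_i}\bar w_jx_j\ =\ wx\qquad(x\in Q).\tag{4}$$

We construct $s\in[0,mR]^N$ satisfying the constraints with their original processing times. For $z\in Z$, set
$$s_z=\sum_iv^i_z.$$

Now fix $i$ and write $v=v^i$, $p=p_i$. The *delay* $d_z=s_z-v_z$ lies in $[0,(m-1)R]$. It is nondecreasing along the list, because all the greedy schedules order $Z$ in the same way.

Consider one lane of $v$. Its left tasks start at $0,p,2p,\dots$, and its right tasks, read backwards, start at $R,R-p,\dots$. For a left task $j$, let $D_j$ be the largest delay of a shared task in the lane up to and including $j$, or $0$ if there is none. Apply Lemma 6 to the left tasks, with the shared ones pinned. It gives start times at least $p$ apart with

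$$0\le s_j\le v_j+D_j,\qquad\text{and}\quad s_j\le2v_j\ \text{ if $j$ is private}.\tag{5}$$

For a right task $j$, let $D'_j$ be the smallest delay of a shared task in the lane from $j$ onwards, or $(m-1)R$ if there is none. Reverse time, replacing $s$, $v$ and $d$ by $mR-s$, $R-v$ and $(m-1)R-d$. Lemma 6 then gives the right tasks start times at least $p$ apart with

$$v_j+D'_j\le s_j\le mR,\qquad\text{and}\quad mR-s_j\le2(R-v_j)\ \text{ if $j$ is private}.\tag{6}$$

If $j$ is left and $j'$ is right in this lane, then $D_j\le D'_{j'}$. Hence $s_{j'}-s_j\ge v_{j'}-v_j\ge p$. Doing this for every lane of every constraint assigns each private task exactly once. By Remark 1, all the constraints hold, so $s/m\in P^{(m)}$.

It remains to compare costs. A shared task has $w_zs_z=m\sum_i\bar w_zv^i_z$. A private left task of $N_i$ has $w_j\ge0$ and, by (5), $s_j\le mv^i_j$. A private right task has $w_j<0$ and, by (6), $s_j\ge mv^i_j$. Summing and using (4), we obtain $w(s/m)\le wx$ for all $x\in Q$. Since $w$ was arbitrary, no point of $Q$ can be separated from $P^{(m)}$. □

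**Proposition 8** For every $m\ge2$ and $0<c<m$, there are $m$ constraints with a common scope for which $Q\not\subseteq P^{(c)}$.

*Proof* For an integer $M\ge2$, take $n=2M^{m-1}+1$ tasks, any $R\ge M^{m-1}$, and
$$\delta_i=n-M^i,\qquad p_i=M^{m-1-i}\qquad(0\le i<m).$$
Since $\delta_i>n/2$, we have $H_i(n)=M^ip_i=M^{m-1}$. Averaging the permutations of an all-left greedy schedule shows that the constant vector $x$ with $x(N)=M^{m-1}$ lies in every $P_i$.

For $t<n$, at most one item fits into the knapsack, so $h(t)$ is the largest $p_i$ with $\delta_i\le t$, or $0$ if there is none. Therefore
$$H(n)=p_0+\sum_{i=1}^{m-1}(M^i-M^{i-1})p_i=M^{m-1}\Big(m-\frac{m-1}{M}\Big).$$
Every point of $P^{(c)}$ has coordinate sum at least $H(n)/c$. For large $M$, this exceeds $x(N)$. □

**Corollary 9** *Suppose the scopes form a sunflower, $w\ge0$, and $R\ge m\max_ih_i(n_i-1)$. Then a schedule $s$ with $ws\le m\min_{x\in Q}wx$ can be found in polynomial time. The factor $m$ in this inequality cannot be reduced.*

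*Proof* In the proof of Theorem 7 all tasks are now left. The vector $s$ is obtained by sorting and by the rule of Lemma 6, and its coordinates are at most $m\max_ih_i(n_i-1)\le R$. For sharpness, take unit weights and large $R$ in Proposition 8. □

### 4.3 The complexity of the hull

The inequalities (3) can be separated by sorting, so linear optimization over $Q$ takes polynomial time. The polytope $P$ behaves very differently. The next theorem is proved in the Appendix.

**Theorem 10** *Let $G$ be a graph with $\nu\ge1$ vertices and $\mu$ edges, and put $T=1+2\nu+4\mu$. One can construct in polynomial time two constraints on $O((\nu+\mu)^2)$ tasks, with*
$$p_0=\delta_0=1,\qquad p_1=\nu+2\mu+2,\qquad\delta_1=\nu+\mu+1,$$
*such that, for every integer $R\ge Tp_1-1$, a face of $P$ maps affinely onto the stable set polytope of $G$.*

**Corollary 11** *Consider one alldifferent constraint and one cumulative constraint on identical tasks, with a common window and with $p_1,\delta_1$ part of the input.*

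*(i) Minimizing $ws$ over the schedules is strongly NP-hard, even for positive weights and a horizon satisfying the condition of Corollary 9.*

*(ii) For an infinite family of such systems with $n$ tasks, $P$ has extension complexity $2^{\Omega(\sqrt n/\log n)}$.*

Part (ii) follows by applying Theorem 10 to the bounded-degree graphs of [7], for which $n=O(\nu^2)$. Part (i) is proved at the end of the Appendix.

## 5 Conclusions

For two cumulative constraints on identical tasks with a common window, intersecting the individual hulls loses at most a factor of two in speed, and this bound is sharp. Theorem 5 lists the parameters for which nothing is ever lost. In general, no linear formulation of polynomial size recovers the true hull, although a common scope always yields a generalized polymatroid.

Two questions remain. We do not know whether $Q\subseteq P^{(m)}$ holds for $m\ge3$ scopes that do not form a sunflower. We also do not know how closely the optimum over two constraints can be approximated in polynomial time, since Proposition 8 limits only the bounds obtained from $Q$.

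## Appendix

We prove Theorem 10. Number the vertices $1,\dots,\nu$ and the edges $1,\dots,\mu$. Call one end of each edge its head and the other its tail. Write $p=p_1$ and $\delta=\delta_1$. For $0\le k<T$ and $0\le\varphi<p$, the time $\langle k,\varphi\rangle=kp+\varphi$ has *row* $k$ and *phase* $\varphi$.

Divide rows $1,\dots,T-1$ into consecutive blocks, one for each vertex $v=1,\dots,\nu$ in this order. The block of $v$ has $2\deg(v)+2$ rows. Its first row is $k_v$ and its last row is $k'_v$. Its inner rows are divided into consecutive pairs $(k,k+1)$, one for each edge at $v$.

Table 1 defines disjoint intervals of integer times, called *windows*, each with a *demand*. Every remaining time in $\{0,\dots,Tp-1\}$ forms a window by itself, with demand zero.

**Table 1** Windows and demands. In the last two lines, $(k,k+1)$ is the pair of rows assigned to $e$ in the block of $v$.

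| Window | First time | Last time | Demand |
|---|---|---|---|
| edge $e$ | $\langle0,\nu+2e\rangle$ | $\langle0,\nu+2e+1\rangle$ | $1$ |
| choice $v$ | $\langle k_v,0\rangle$ | $\langle k_v,1\rangle$ | $1$ |
| parking $v$ | $\langle k'_v,\nu+2-v\rangle$ | $\langle k'_v,\nu+2-v\rangle$ | $1$ |
| test, $v$ the head of $e$ | $\langle k,0\rangle$ | $\langle k,\nu+2e\rangle$ | $v+e$ |
| test, $v$ the tail of $e$ | $\langle k,\nu+2e+1\rangle$ | $\langle k+1,1\rangle$ | $\mu-e+2$ |

For each window $W$, put a *group* of $|W|$ tasks into $N_0$. The demand of $W$, which is at most $|W|$, is the number of these tasks that also belong to $N_1$. The windows beginning in any one row have total demand at most $\delta$. We can therefore complete $N_1$ with private tasks so that $n_1=T\delta$. Also $n_0=Tp$, so there are $O((\nu+\mu)^2)$ tasks, and both constraints are satisfiable for $R\ge Tp-1$.

The windows are not constraints of the system. We impose them by passing to a face. Let $K_W$ be the union of the groups of $W$ and of all earlier windows, and define
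$$\Phi(s)=\sum_W\Big(s(K_W)-\binom{|K_W|}{2}\Big).$$
By (3), each term is nonnegative on schedules. It vanishes exactly when $K_W$ occupies the times $0,\dots,|K_W|-1$. Hence a schedule has $\Phi(s)=0$ if and only if every group occupies its own window, with one task at each time.

Call the shared tasks of the edge, choice and parking windows *markers*. For a marker $j$, let $r_j$ be the row of its window and put $\varphi_j=s_j-r_jp$. When $\Phi(s)=0$, the number $\varphi_j$ is the phase of $j$. The marker of edge $e$ then has phase $\nu+2e+y_e$, and the choice marker of $v$ has phase $x_v$, where $y_e,x_v\in\{0,1\}$.

The following markers are *active* in row $k$:

- all edge markers;
- the parking marker of $v$, if $k\ge k'_v$;
- the choice marker of $v$, if $k_v\le k<k'_v$.

Fewer than $\delta$ markers are active in any row, and an active marker has $r_j\le k$. When $\Phi(s)=0$, Table 1 gives the following property.

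(∗) Of two markers active in the same row, not both edge markers, the one that starts later has the strictly smaller phase.

Define the affine function
$$\Psi(s)=s(N_1)-\sum_{k=0}^{T-1}\Big(\delta kp+\sum_{j\text{ active in row }k}\varphi_j\Big).$$

**Lemma 12** Let $s$ be a schedule with $\Phi(s)=0$. Then $\Psi(s)\ge0$. Equality holds if and only if the multiset of start times of $N_1$ consists, for each row $k$, of the times $\langle k,\varphi_j\rangle$ for the active markers $j$, completed to $\delta$ elements by copies of $\langle k,0\rangle$.

*Proof* Sort $N_1$ by start time. The tasks in positions $k\delta,\dots,k\delta+\delta-1$ form *tier* $k$, so each lane has one task in each tier. The *offset* of a task $j$ in tier $k$ is $s_j-kp$. By (1), offsets are nonnegative and nondecreasing along each lane. In particular, a marker $j$ lies in a tier numbered at most $r_j$, and its offset is $a_jp+\varphi_j$ for an integer $a_j\ge0$.

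Fix $k$ and a lane containing $t\ge1$ markers active in row $k$. At most one of them is an edge marker, since edge markers start less than $p$ apart. By (∗), their phases strictly decrease along the lane. Their offsets do not decrease, so the integers $a_j$ strictly increase.

Let $\varphi$ be the phase of the last of these markers. They all lie in tiers numbered at most $k$, so the task of this lane in tier $k$ has offset at least $(t-1)p+\varphi$. This is at least the sum of the $t$ phases, and strictly more if $t\ge2$.

Summing over all lanes and all $k$ gives $\Psi(s)\ge0$. Suppose equality holds. Then, for every $k$, each lane contains at most one marker active in row $k$. The offset of the lane in tier $k$ equals the phase of that marker, or zero if there is none. This is the stated multiset. Conversely, that multiset gives $\Psi(s)=0$ by summation. □

Thus $F=\{s\in P:\Phi(s)=\Psi(s)=0\}$ is a face of a face of $P$, and hence a face of $P$.

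**Lemma 13** The vectors $x$ arising from schedules in $F$ are exactly the incidence vectors of the vertex covers of $G$.

*Proof* Consider the multiset of Lemma 12. In an inner row of the block of $v$, the distinct phases that occur are:

- phase $0$;
- phase $1$, if $x_v=1$;
- the $v-1$ phases $\nu+2-u$ with $u<v$;
- the phases $\nu+2e+y_e$, one for each edge $e$.

So the test window of $v$ and $e$ contains
$$v+e+x_v-y_e\qquad\text{or}\qquad\mu-e+1+x_v+y_e$$
distinct times of the multiset, according as $v$ is the head or the tail of $e$.

In a schedule in $F$, the shared tasks of a window start at distinct times in that window, and these times belong to the multiset. Comparing with the demands, we obtain

$$x_{\mathrm{head}(e)}\ge y_e,\qquad x_{\mathrm{tail}(e)}\ge1-y_e\qquad\text{for every edge }e.\tag{7}$$

Hence $x$ is a vertex cover.

Conversely, let $x$ be a vertex cover and set $y_e=x_{\mathrm{head}(e)}$, so that (7) holds. These values specify the start times of the markers, and hence the multiset of Lemma 12. The multiset splits into $\delta$ sequences, each with one time in every row:

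- for each edge $e$, a sequence of constant phase $\nu+2e+y_e$;
- for each vertex $v$, a sequence of phase $0$ before row $k_v$, phase $x_v$ in rows $k_v,\dots,k'_v-1$, and phase $\nu+2-v$ from row $k'_v$ on;
- one sequence of constant phase $0$.

Phases never decrease along a sequence, so the multiset satisfies constraint 1 by Remark 1.

Each marker is active in its own row, so its start time belongs to the multiset. By (7), each test window contains enough distinct times of the multiset for its shared tasks. Assign these times, and give the unused elements of the multiset to the private tasks of $N_1$. Finally, give the unused times of each window to the private tasks of its group. The result is a schedule in $F$ with the prescribed $x$. □

The face $F$ is the convex hull of the schedules it contains. By Lemma 13, the affine map $s\mapsto(1-x_v)_v$ takes $F$ onto the stable set polytope of $G$. This proves Theorem 10. □

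*Proof of Corollary 11(i)* Take $R=2Tp$, which satisfies the condition of Corollary 9. Let $X(s)$ be the sum of $\varphi_j$ over the choice markers. Choose a polynomially bounded integer $\Lambda\ge T$ such that $|\Psi|,|X|\le\Lambda$ on $[0,R]^N$. Put $M=2\Lambda+1$, and minimize
$$M^2\Phi(s)+M\Psi(s)+X(s).$$

The minimum is attained at an integer schedule, where $\Phi$ and $\Psi$ are integers. If $\Phi\ge1$, the value is at least $M^2-M\Lambda-\Lambda>\nu$. If $\Phi=0$ and $\Psi\ge1$, it is at least $M>\nu$. By Lemma 13, the minimum is therefore the size of a smallest vertex cover of $G$.

A private task of $N_1$ has coefficient $M$ in this objective. A task of $N_0$ has coefficient at least $M^2-MT>0$. All the numbers are polynomially bounded, which proves strong NP-hardness. □
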